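# A Pigeonhole Analysis of Local Search for k-Means with Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta, Kumar, Lu, Moseley, and Vassilvitskii proved that their algorithm LS-Outlier gives a constant-factor approximation for metric $k$-means with $z$ outliers, while discarding $O(zk\log(n\Delta))$ points. We give a short, self-contained proof of this theorem. Unlike the earlier analyses, including the standard one for the problem without outliers, it constructs no system of swap pairs. It sorts the gains from adding optimal centers, sorts the losses from removing current centers, and compares the two lists by the pigeonhole principle. The constant improves from 274 to $81/(1-\epsilon)^2$, where $\epsilon$ is the algorithm's stopping parameter.

## 1. INTRODUCTION

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the input points to their nearest centers. Local search attacks it by exchanging one center at a time. Since the work of Arya et al. [1] on $k$-median, the usual analysis pairs the optimal centers with the algorithm's centers, reassigns the points for each pair, and adds up the resulting inequalities.

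**Clustering with outliers.** A few remote points can dominate the objective, so one often allows $z$ points to be discarded. Gupta et al. [5] designed a local search, LS-Outlier, in which a move may discard $z$ more points. Their main result [5, Theorem 3] is that it returns $k$ centers and $O(zk\log(n\Delta))$ outliers, at a cost within a constant factor of the optimum. The constant is 274 for sufficiently small $\epsilon$.

Their proof defines capture through majority overlaps between clusters and builds swap pairs from it. It then reroutes points along a permutation, and accounts separately for points that only one solution discards. The same proof was recently adapted to fair clustering [12]. Wang et al. [13] obtain a factor close to 25 for a Euclidean version of the algorithm. They also construct swaps, and their use of centroids does not extend to general metrics. Without outliers, the simplest analysis we know is that of Gupta and Tangwongsan [4], which eliminates the permutation but keeps the swap pairs.

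**Our contributions.** We prove the theorem of [5] for the same algorithm, in every metric, with a smaller constant. Two observations make the proof short.

First, we evaluate all sets of centers on one fixed set of points, those kept by both solutions. The stopping rule transfers to this set in one line, and the outliers play no further role.

Second, there is no need to decide which center is swapped with which. We attach a *gain* to each optimal center and a *loss* to each of the algorithm's centers. Since there are $k$ optimal centers in $k$ disjoint clusters,

> the $j$th largest gain is at most the $\lceil j/2\rceil$th largest loss.

This count replaces the capture relation, the construction of swap pairs, and the proof that the construction succeeds. The optimal clusters are never defined.

The remaining ingredients are known, and we prove them where they are used. Inequality (2) is the projection lemma of [4], and inequality (3) is the insertion bound of Korupolu, Plaxton, and Rajaraman [9]. We assume nothing beyond the triangle and Cauchy–Schwarz inequalities.

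## 2. BACKGROUND

### 2.1 Notation

We work in the setting of [5]. The input is a set $U$ of $n$ points with a metric $d$, scaled so that all nonzero distances lie in $[1,\Delta]$. Centers are points of $U$. Write $d(v,S)=\min_{u\in S}d(v,u)$ and

$$cost(S,Z)=\sum_{v\in U\setminus Z}d(v,S)^2 .$$

Fix a pair $(C^*,Z^*)$ of minimum cost subject to $|C^*|=k$ and $|Z^*|=z$, and call its cost OPT.

The set $outliers(S,Z)$ consists of the $z$ points of $U\setminus Z$ farthest from $S$, or all of $U\setminus Z$ if fewer remain. We abbreviate $S\cup\{u\}$ to $S+u$, and $(S\setminus\{a\})\cup\{u\}$ to $S-a+u$.

### 2.2 A local search algorithm

The subroutine $\mathrm{LS}(U',C,k)$ is ordinary single-swap local search on $U'$, started from $C$. It applies the best improving swap until the improvement becomes small. We use only that it terminates with $k$ centers and does not increase the cost on $U'$.

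## 3. THE ALGORITHM

### 3.1 Local search with outliers

Algorithm 1 restates LS-Outlier from [5, Section 3.1]. The *candidates* for a set $C$ are $C$ itself and the sets $C-a+u$ with $a\in C$ and $u\in U\setminus C$. (The original also tries $u\in C$. This produces subsets of $C$, which are never preferred to $C$.)

**Algorithm 1.** LS-Outlier$(U,k,z)$, with parameter $\epsilon$.

1. Let $C$ be any $k$ points, and set $Z\leftarrow outliers(C,\emptyset)$.
2. Set $\alpha\leftarrow cost(C,Z)$, and then $C\leftarrow \mathrm{LS}(U\setminus Z,C,k)$.
3. Find a candidate $S$ that minimizes $cost(S,Z\cup outliers(S,Z))$.
4. If this minimum is less than $(1-\frac{\epsilon}{k})\,cost(C,Z)$, set $(C,Z)\leftarrow(S,\,Z\cup outliers(S,Z))$.
5. If $cost(C,Z)<(1-\frac{\epsilon}{k})\alpha$, go to step 2. Otherwise return $(C,Z)$.

One pass through steps 2–5 is a *round*. An update in step 4 pushes the cost below $(1-\frac{\epsilon}{k})\alpha$, so the last round makes no such update.

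The additional outliers are drawn from $U\setminus Z$, as the text of [5] specifies and its analysis requires. The pseudocode printed there omits the argument $Z$ in the swap step. The appendix shows that this must be read as a misprint.

### 3.2 Clustering quality

**THEOREM 1.** *For every $0<\epsilon<1$, LS-Outlier returns a set $C$ of $k$ centers and a set $Z$ of outliers with*

$$cost(C,Z)\le\frac{81}{(1-\epsilon)^2}\,\mathrm{OPT}
\qquad\text{and}\qquad
|Z|\le z\Big(2+\frac{k}{\epsilon}\ln(n\Delta^2)\Big).$$

In [5], $\epsilon$ is a constant below $1/6$. Throughout that range the factor is less than 117 and $|Z|=O(zk\log(n\Delta))$, so Theorem 1 contains [5, Theorem 3].

The bound on $|Z|$ comes from counting rounds, as in [5].

**LEMMA 2.** *The algorithm terminates, and $|Z|\le z\big(2+\frac{k}{\epsilon}\ln(n\Delta^2)\big)$.*

PROOF. The initial cost is at most $n\Delta^2$, and any positive cost is at least 1. If round $r$ is not the last, it starts with positive cost, so $1\le e^{-\epsilon(r-1)/k}\,n\Delta^2$. Hence there are at most $1+\frac{k}{\epsilon}\ln(n\Delta^2)$ such rounds. Each adds at most $z$ points to the initial $z$ outliers, and the last round adds none. □

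## 4. ANALYSIS OF CLUSTERING QUALITY

From now on $(C,Z)$ is the output of the algorithm. Put $A=cost(C,Z)$ and $T=(1-\frac{\epsilon}{k})A$.

### 4.1 Local optimality

Let $W=U\setminus(Z\cup Z^*)$ and $f(S)=\sum_{v\in W}d(v,S)^2$. Then $f(C)\le A$ and $f(C^*)\le\mathrm{OPT}$.

**PROPOSITION 3.** *For all $a\in C$ and $u\in U$, we have $f(C-a+u)\ge T$.*

PROOF. Every candidate $S$ satisfies

$$f(S)=cost(S,Z\cup Z^*)\ \ge\ cost(S,Z\cup outliers(S,Z))\ \ge\ T,$$

because the farthest $z$ points are the best ones to discard and the last round made no update. This covers $u\notin C$. If $u\in C$, then $C-a+u\subseteq C$, so $f(C-a+u)\ge f(C)\ge T$. □

### 4.2 Bounding the cost of a swap

Partition *all* of $U$ into $k$ clusters $N(a)$, $a\in C$, by sending each point to a nearest center of $C$. In particular, each optimal center lies in exactly one cluster. Let $x_v=d(v,C)$ and $y_v=d(v,C^*)$. For $b\in C^*$ and $a\in C$ define

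$$gain(b)=T-f(C+b),\qquad loss(a)=\sum_{v\in N(a)\cap W}4y_v(x_v+y_v).\tag{1}$$

**LEMMA 4.** *Let $a\in C$ and $b\in C^*$. If $N(a)\cap C^*\subseteq\{b\}$, then $gain(b)\le loss(a)$.*

PROOF. Let $S=C-a+b$. Every $b'\in C^*$ has $d(b',S)\le d(b',C)$, since either $b'=b$ or the center of the cluster containing $b'$ is still in $S$. For any point $v$, taking $b'$ nearest to $v$ gives

$$d(v,S)\le y_v+d(b',C)\le x_v+2y_v.\tag{2}$$

In passing from $C+b$ to $S$, a point pays more only if $a$ was its unique nearest center. Such a point $v$ lies in $N(a)$ and was paying $x_v^2$. By (2), its cost rises by at most $4y_v(x_v+y_v)$. Together with Proposition 3, this gives

$$gain(b)\le f(S)-f(C+b)\le loss(a).\qquad\square$$

### 4.3 Sorting gains and losses

**LEMMA 5.** $\displaystyle\sum_{b\in C^*}gain(b)\le 2\sum_{a\in C}loss(a)$.

PROOF. List $C^*$ as $b_1,\dots,b_k$ in nonincreasing order of gain, and fix $j$. At most $k-j$ clusters contain one of $b_{j+1},\dots,b_k$, and at most $\lfloor j/2\rfloor$ clusters contain two or more of $b_1,\dots,b_j$. At least $\lceil j/2\rceil$ clusters remain. Each of them satisfies $N(a)\cap C^*\subseteq\{b_i\}$ for some $i\le j$, so Lemma 4 gives $loss(a)\ge gain(b_i)\ge gain(b_j)$.

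Thus $gain(b_j)$ is at most the $\lceil j/2\rceil$th largest loss. Summing over $j$ uses each loss at most twice, and losses are nonnegative. □

### 4.4 The final step

PROOF OF THEOREM 1. By Lemma 2, only the cost bound remains. Among the $k$ sets $C+b$ with $b\in C^*$, a point $v$ pays at most $y_v^2$ in one and at most $x_v^2$ in each of the others. Hence

$$\sum_{b\in C^*}gain(b)\ \ge\ kT-(k-1)f(C)-f(C^*)\ \ge\ (1-\epsilon)A-\mathrm{OPT}.\tag{3}$$

By (1) and Cauchy–Schwarz, $\sum_{a\in C}loss(a)\le 4\sqrt{A\cdot\mathrm{OPT}}+4\,\mathrm{OPT}$. Lemma 5 therefore yields

$$(1-\epsilon)A\le 8\sqrt{A\cdot\mathrm{OPT}}+9\,\mathrm{OPT}.$$

If $A\le81\,\mathrm{OPT}$, we are done. Otherwise $9\,\mathrm{OPT}\le\sqrt{A\cdot\mathrm{OPT}}$, so $(1-\epsilon)A\le9\sqrt{A\cdot\mathrm{OPT}}$. Dividing by $\sqrt A$ and squaring gives $A\le 81\,\mathrm{OPT}/(1-\epsilon)^2$. □

## 5. OTHER RELATED WORK

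The closest argument to ours is that of Gupta and Tangwongsan [4], which extends the Euclidean analysis of Kanungo et al. [8] to general metrics. They classify the current centers by how many optimal centers have them as nearest neighbor. They match the centers of degree one, distribute the remaining optimal centers among those of degree zero, and check that there is enough room. The hypothesis of Lemma 4 is the property that their pairs are built to satisfy, and the factor 2 in Lemma 5 has the same origin as theirs. The sorted comparison makes the construction unnecessary, and we have not seen it used for this purpose. As $\epsilon\to0$, our constant tends to their single-swap bound of 81 without outliers (stated as 9 for the $\ell_2$-norm in [4, Theorem 3.2]).

Weighing the benefit of an insertion against the cost of a removal is a familiar device; see, for example, Lattanzi and Sohler [11]. The idea of spending the additional outliers on $Z^*$ is from [5]. The set $W$ also occurs in [5] and [13], as one of several classes of points to be accounted for.

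Other algorithms achieve different trade-offs for clustering with outliers. Friggstad et al. [2] use multi-swap local search with $(1+\delta)k$ centers. They also show that plain local search can be arbitrarily bad when neither budget is relaxed. Grunau and Rozhoň [3] obtain a factor $O(1/\delta)$ with $(1+\delta)z$ outliers, and Im et al. [6] give a fast method that removes noise before clustering. With both budgets respected, Krishnaswamy, Li, and Sandeep [10] obtain $53.002+\delta$, and a recent preprint of Jiang [7] obtains $9+\delta$. These results do not bound the cost of LS-Outlier.

## 6. CONCLUSIONS

The guarantee for LS-Outlier follows from restricting to the common inliers, bounding one swap, and applying the pigeonhole principle. Lemma 5 does not depend on the form of the objective. With unsquared distances, for instance, one takes $loss(a)=\sum_{v\in N(a)\cap W}2y_v$, and the same proof gives $A\le5\,\mathrm{OPT}/(1-\epsilon)$. This recovers the single-swap $k$-median bound of [13]. We do not know the best constant for LS-Outlier under the $k$-means objective in general metrics.

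## APPENDIX: THE PSEUDOCODE OF [5]

This appendix is not used in the proof. It shows that no constant factor would hold if a swap to $S$ discarded $Z\cup outliers(S,\emptyset)$, as the printed pseudocode literally says.

Take $k=3$ and $z=2$, fix an integer $m>6/\epsilon$, and let $D\to\infty$. The input lies on the real line and consists of

$$P=\{1,\dots,m\}\cup\{D+1,\dots,D+m\},\qquad p=D^2,\qquad q=2D^2,\qquad F=\{D^3,D^3+1\}.$$

Placing one center in each half of $P$ and one in $F$, and discarding $p$ and $q$, shows that $\mathrm{OPT}=O(m^3)$.

Start from $C=\{1,p,q\}$, so that $Z=F$. The subroutine LS can only move the first center within $P$, and the cost stays $(m+o(1))D^2$. There are two kinds of candidates.

- A candidate with at most one center in $P$ pays at least $(m-2-o(1))D^2$. Since $m-2>(1-\epsilon/3)m$, it is rejected.
- A candidate with two centers in $P$ has given up $p$ or $q$. Its two farthest points are still those of $F$, so it discards nothing new and pays $\Omega(D^4)$.

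The literal version therefore stops at cost $(m+o(1))D^2$, which is unbounded relative to OPT.
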